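# Finite maxima of the planar variance-gamma likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

At shape at most one, the location likelihood of a planar variance-gamma sample is infinite at every observation. We ask whether it has a local maximum anywhere else. For the symmetric model with known scatter and known shapes $\nu_n\le1$ bounded away from zero, the answer is governed by $\lambda_n=n^{1-\nu_n}/\log\log n$. If $\lambda_n\to0$, as for the bivariate Laplace law, there is exactly one finite local maximum with probability tending to one. If $\lambda_n\to\infty$, as at every fixed shape below one, there is none with probability tending to one. If $\lambda_n\to\lambda\in(0,\infty)$, the number of finite maxima has a nondegenerate limit law, which we identify, and its mean tends to
$$\Big(\frac{\sqrt{1+\lambda^2}-\lambda}{1+\lambda}\Big)^2 .$$
For finite $\lambda$, any finite maximum has the efficient normal limit, given that one exists. The window $(1-\nu_n)\log n=\log\log\log n+O(1)$, in which the planar location information is known to change, is therefore the existence threshold for the local maximum likelihood estimator.

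## Contents

1. Introduction
2. Localization of the finite maxima
3. The number of maxima in the critical window

# 1 Introduction

An unbounded variance-gamma likelihood is usually repaired before it is maximized. Podgórski and Wallin [2] and Nitithumbundit and Chan [3] delete the nearest observation. For asymmetric Laplace mixtures, Franczak, Browne and McNicholas [4] stop the location update near a data point, and Fang, Franczak and Subedi [5] use Gibbs sampling. Schubr [1] attains the sharp multivariate constants at the critical shape with a truncated score. A classical alternative, analysed by Smith [6] for threshold families, ignores the poles and takes a local maximum. This is impossible on the line, where an unbounded variance-gamma log density is strictly convex on both sides of its pole. In the plane the log density is concave in the tangential direction, so a finite maximum may exist.

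The crossover in [1, Theorem 6.1] suggests where to look. When $n^{1-\nu_n}/\log\log n\to\lambda<\infty$, the planar experiment stays Gaussian and its information is multiplied by $1+\lambda$. We show that the two summands act differently on the likelihood surface. The first is curvature, which creates a maximum. The second is carried by the poles at the observations, which can destroy it.

Section 2 confines the finite maxima to the estimation scale and excludes them beyond the crossover. Section 3 finds their limit law and the sharp threshold. Throughout, the dimension is two, the skew is zero, and shape and scatter are known.

# 2 Localization of the finite maxima

The score has poles all over the sample, so uniform convergence of its derivative is unavailable. We count its zeros by an exact integral formula. A maximum close to one observation needs others to cancel that observation's radial convexity, and this makes the integral small away from the true location.

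## 2.1 Model and results

Identify $\mathbb R^2$ with $\mathbb C$. Let $X_1,\dots,X_n$ be independent with density $f(|x-\theta|)$, where
$$f(r)=\frac{(r/2)^{-a}K_a(r)}{2\pi\Gamma(1-a)},\qquad a=1-\nu_n .$$
The centred characteristic function is $(1+|\xi|^2)^{-\nu_n}$. A known scatter is removed by a linear map. Assume $\nu_0\le\nu_n\le1$ for a fixed $\nu_0\in(0,1)$.

Let $\mathcal M$ be the set of local maxima of $\ell_n(t)=\sum_i\log f(|X_i-t|)$ on $\mathbb C\setminus\{X_1,\dots,X_n\}$, and let $N_n=|\mathcal M|$. Put
$$\Lambda=\log\log n,\qquad \lambda_n=n^a/\Lambda,\qquad L=\log f,\qquad J=2\pi af+\tfrac12L .$$
Let $\delta$ be the small solution of $n\delta^2J(\delta)=1$, which is unique by (2) below.

**Theorem 2.1.** *There are $C,M_0$, depending only on $\nu_0$, such that for each $M\ge M_0$ and all large $n$,*
$$\mathbb E\,\#\{t\in\mathcal M:|t-\theta|\ge M\delta\}\le C(M^{-\nu_0}+1/\Lambda).$$
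*Moreover $\limsup\mathbb EN_n<\infty$, and $\mathbb EN_n\to0$ if $\lambda_n\to\infty$.*

Reeds [7] proved that the number of nonglobal maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. There the principal maximum is assured and outliers add others. Here remote maxima disappear, and the principal one is in question.

## 2.2 Radial identities and scales

Take $\theta=0$ and $n$ large. Let $X$ denote one observation and $S(r)=\Pr(|X|>r)$. Define
$$\beta=-rf'/f,\quad \alpha=\beta/r,\quad b=\beta/r^2,\quad \varepsilon=\beta-2a,\quad g(x)=\beta(|x|)\,x/|x|^2 .$$
The Bessel recurrences [12] give $\beta=rK_{1+a}/K_a$, $\varepsilon=rK_{1-a}/K_a$ and $(\varepsilon f)'=-rf$. Hence
$$2\pi\varepsilon f=S,\qquad r\beta'=\beta\varepsilon-r^2. \tag{1}$$

The symmetric matrix $\nabla g$ has tangential eigenvalue $b$ and radial eigenvalue $-v$, where $v=-\alpha'$. Half its trace is
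$$\kappa=(b-v)/2=\beta'/(2r)=(b\varepsilon-1)/2 .$$
Cauchy–Schwarz in $2K_a(r)=\int_{\mathbb R}e^{as-r\cosh s}ds$ gives $K_{a+1}K_{a-1}>K_a^2$. Thus $\kappa>0$ and $\beta$ increases.

Also $f(r)$ is a multiple of $\int_1^\infty e^{-ru}(u^2-1)^{a-1/2}du$. So $f$ is convex, and $\alpha,v$ are the mean and variance of the law proportional to the integrand. Therefore $0<v<b$, and $g$ is a diffeomorphism from $\mathbb C\setminus\{0\}$ onto $\{|y|>1\}$.

Since $-rf'\ge S/(2\pi)$, we have $f(r)\ge c\log(1/r)$ for small $r$. Fix $r_0<1/e$ so that $f\ge e$ and $\varepsilon\le\nu_0/10$ on $(0,r_0]$ for all allowed shapes. There $\beta+\varepsilon\le2-\nu_0$, and (1) gives
$$\begin{gathered}r^{2-\nu_0}f,\ \ J/f,\ \ r^{2-\nu_0}J\ \text{ increase},\qquad r^{-1/10}\beta,\ \ b/f\ \text{ decrease},\\ v\ge b/2,\qquad 1\le L\le2J,\qquad \beta f\le CJ .\end{gathered}\tag{2}$$
For $r\ge r_0$, substituting $u=1+s/r$ shows that $v\ge cr^{-2}$, that $\alpha,\alpha',\alpha''$ are bounded, and that $f,S\le Ce^{-r/2}$. Differentiating (1) now gives, for $k=2,3$,
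$$\|\nabla^{k-1}g(x)\|\le C\psi_k(|x|),\qquad \psi_k(r)=\beta(r\wedge r_0)/(r\wedge r_0)^k .$$

Use (1), $\beta\,dr/r=-df/f$ and $1-S(r)\le Cr^2f(r)\le Cr^{\nu_0}$. For $r\le r_0$ these yield
$$\tfrac12\int_{|x|>r}|g|^2f=J(r)+O(1),\qquad \int_{|x|>r}\kappa f=\tfrac12L(r)+O(1). \tag{3}$$
In particular $\int_r^{2r_0}\beta^2f\,ds/s\asymp J(r)$.

Put $w=1+4\pi af$. Then $-rw'=2a(w-1+S)$, so $\log w=2a\{\log(1/r)+O(1)\}$. Also $-rf'\le w/(2\pi)$, so $L=\log\log(1/r)+O(1+\log w)$. Write $f_n,\beta_n,w_n,L_n,J_n$ for the values at $\delta$. By (2), $\log(1/\delta)\asymp\log n$. Thus
$$w_n=(nJ_n)^ae^{O(a)},\qquad L_n=\Lambda+O(1+\log w_n),\qquad 2J_n=w_n-1+L_n .$$
If $\lambda_n\to\infty$, then $w_n/\Lambda\to\infty$ and $L_n/J_n\to0$. If $\lambda_n\to\lambda<\infty$, then $\log w_n=O(a\log n)=O(\log\Lambda)$. Hence $J_n^a\to1$, and
$$w_n/\Lambda\to\lambda,\qquad L_n\sim\Lambda,\qquad J_n\sim\tfrac12(1+\lambda)\Lambda. \tag{4}$$

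For nonincreasing $\psi\ge0$ and $\tau=|t|\wedge r_0$,
$$\mathbb E\,\psi(|X-t|)\le C\int_0^{r_0}\psi(r)f(r\vee\tau)\,r\,dr. \tag{5}$$
It suffices to check this for $\psi=\mathbf 1_{[0,s]}$. For $s\le\tau/2$ bound the density by $f(\tau/2)\le4f(\tau)$. Otherwise use $\Pr(|X-t|\le s)\le\Pr(|X|\le s)$.

The function $\widetilde\kappa(r)=b(r)/f(r\wedge r_0)$ is nonincreasing, and $\kappa\le C\widetilde\kappa$. Changing variable to $f(r)$ in (5) gives, for $s\le r_0$,
$$\begin{gathered}\mathbb E\,\widetilde\kappa(|X-t|)\le CL(\tau),\qquad \mathbb E\,[\,b(|X-t|)\wedge b(s)]\le Cf(s),\\ \mathbb E[\widetilde\kappa(|X-t|);\,|X-t|\le s]\le C\{1+\log^+(f(\tau)/f(s))\}.\end{gathered}\tag{6}$$

## 2.3 An exact counting formula

For a trial point $t$, write $x_i=X_i-t$, $r_i=|x_i|$, $b_i=b(r_i)$, and so on. Put
$$G(t)=\nabla\ell_n(t)=\sum_i g(x_i),\qquad H(t)=\sum_i\nabla g(x_i),$$
$$A=\tfrac12\operatorname{tr}H=\sum_i\kappa_i,\qquad D=\det H\,\mathbf 1\{H\succ0\}.$$
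The scores $y_i=g(x_i)$ have density $q_t(g(x))=f(|x+t|)/(bv)(|x|)$. For Borel $\Psi=\Psi(t,x_1,\dots,x_n)\ge0$, define
$$\langle\Psi\rangle_t=\int_{y_1+\dots+y_n=0}\Psi\prod_iq_t(y_i).$$
The integral is over any $n-1$ of the $y_i$, and the choice does not matter. Then
$$\mathbb E\sum_{t\in\mathcal M}\Psi=\int\langle D\Psi\rangle_t\,dt. \tag{7}$$

To prove this, solve $G(t)=0$ for $X_1=t+g^{-1}(-\sum_{i\ge2}y_i)$. The map $(t,X_2,\dots,X_n)\mapsto(X_1,\dots,X_n)$ is smooth on an open set, and the preimages of a sample are its critical points. Implicit differentiation gives the Jacobian $|\det H|/(b_1v_1)$. By Sard's theorem, all critical points are nondegenerate almost surely. The area formula gives (7).

## 2.4 Score density and curvature

Let $\sigma=|t|\vee\delta$. Let $0\le\chi\le1$ equal one on $|x|\ge\sigma$, and put $\varphi(\xi)=\mathbb E[\chi(X-t)e^{i\xi\cdot g(X-t)}]$.

Suppose first that $\sigma\le r_0$. The measure $\chi(x)f(|x+t|)dx$ dominates the radial measure $f(2|x|)\mathbf 1\{|x|\ge\sigma\}dx$. The angular average of $e^{i\xi\cdot g}$ has modulus at most $1-c\min(1,|\xi|^2\alpha^2)$. Integrating over $|\xi|\vee\sigma\le|x|\le2r_0$ and using (3) gives $|\varphi(\xi)|\le1-c|\xi|^2J(|\xi|\vee\sigma)$ for $|\xi|\le r_0$. Since $n\sigma^2J(\sigma)\ge1$, (2) yields
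$$|\varphi(\xi)|^n\le\exp\big[-c\min\{(|\xi|/\sigma)^2,(|\xi|/\sigma)^{\nu_0}\}\big]\qquad(|\xi|\le r_0). \tag{8}$$
For $|\xi|\ge r_0$, the annulus $r_0\le|x|\le2r_0$ gives $|\varphi|\le1-c$.

Choose an integer $k_0\ge2$ whose conjugate exponent $p$ satisfies $p(2-\nu_0)<2$. Since $bv\ge c(1+r)^{-3}$, we have $\|q_t\|_p^p\le C(1+|t|)^{3(p-1)}$ for every $t$. The Hausdorff–Young inequality gives $\int|\varphi|^{k_0}\le C(1+|t|)^3$. By Young's inequality, convolutions of at least $k_0$ factors are continuous, so Fourier inversion holds pointwise.

Taking $\chi=1$, the density of a sum of at least $n/4$ scores is therefore bounded by $C\sigma^2(1+|t|)$. If $\Psi$ does not depend on some set of at least $n/4$ observations, integrating those out first gives
$$\langle\Psi\rangle_t\le C(|t|\vee\delta)^2(1+|t|)\,\mathbb E\Psi. \tag{9}$$
We will often split the observations into two nearly equal blocks. A large deviation of a sum forces one in some block, and (9) then applies through the other block.

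Next suppose $H\succ0$. Testing $H$ in the direction of $x_i$ gives $v_i<\sum_{j\ne i}b_j$. By (2),
$$\sum_{j\ne i}\min(1,b_j/b_i)\ge\tfrac12\qquad\text{whenever }r_i\le r_0. \tag{10}$$
Use (10) on the diagonal terms of $D\le A^2$. This gives $D\le\sum_{i\ne j}h(x_i,x_j)$, where
$$h(x_1,x_2)=C\big[\widetilde\kappa_1\widetilde\kappa_2+\widetilde\kappa_1^2\min(1,b_2/b_1)\mathbf 1\{r_1\le r_0\}+1/n\big].$$
By (6), the middle term has conditional mean at most $C\widetilde\kappa_1$ given $x_1$, and hence mean at most $CL(\tau)$. Thus $\mathbb Eh\le CL(\tau)^2$. Since $n\delta^2=1/J_n$, (9) shows that
$$\delta^2\langle D\rangle_{\delta u}\le C_M(L_n/J_n)^2\{1+\log^+(1/|u|)\}^2\qquad(|u|\le M). \tag{11}$$

## 2.5 The outer region

Let $|t|\ge M\delta$. In this subsection $f,\beta,L,J$ without arguments are evaluated at $\tau=|t|\wedge r_0$. For a small constant $\eta$ chosen below, set
$$U=n\tau^2J\ge(\tau/\delta)^{\nu_0},\qquad T=\eta n\tau J .$$
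Define $r_*$ by $\alpha(r_*)=T$, and use a star for values at $r_*$. For large $M_0$,
$$r_*\le2/T=2\tau/(\eta U)\le\tau/2,\qquad r_*^2\le2\tau/T\le C/n .$$
In particular $f_*\ge c\log n$ and $\beta_*\le2a+C/\log n$.

**No observation within $r_*$.** Put $\mathbf e=-t/|t|$ and $Y=\mathbf e\cdot g(X-t)\mathbf 1\{|X-t|\ge r_*\}$. Pairing $x$ with $-x$ gives
$$\mathbb EY=\int_{x\cdot\mathbf e>0,\ |x|\ge r_*}(\mathbf e\cdot g(x))\{f(|x+t|)-f(|x-t|)\}\,dx ,$$
and the integrand is nonnegative.

If $|t|\le r_0$, retain $x\cdot\mathbf e\ge|x|/2$ and $\tau\le|x|\le2r_0$. By convexity the density difference there is at least $\frac\tau2|f'(2|x|)|$, and (3) applies. If $|t|>r_0$, retain the disc of radius $r_0/2$ centred at $(|t|+r_0)\mathbf e$. In both cases $\mathbb EY\ge c_1\tau J$, with $c_1$ independent of $\eta$. By (5),
$$\mathbb EY^2\le CJ+Cf\beta^2\{1+\log^+(U/\beta)\}\le CJ\sqrt U .$$

Bennett's inequality [13] bounds a one-sided deviation $x$ of a sum of independent centred terms, bounded by $B$ and of total variance at most $V$, by $(eV/(xB))^{x/B}$. Apply it to a block of at least $n/4$ copies of $Y$, with $B=2T$ and $x=c_1T/(8\eta)$. For small fixed $\eta$, the probability that the block sum is at most $T$ is bounded by
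$$C_\eta U^{-c_1/(32\eta)}\le C(\delta/\tau)^{20}.$$

Suppose that $G(t)=0$ and all $r_i\ge r_*$. After removing indices 1 and 2, one of two blocks has sum at most $T$. The bound by $h$ and (9) show that, for $|t|\le r_0$, this case contributes at most
$$Cn^2L_n^2\tau^2(\delta/\tau)^{20}\le C\delta^{-2}(\delta/\tau)^{18}$$
to $\langle D\rangle_t$. Its integral is $O(M^{-16})$.

For $|t|>r_0$, the block event has probability $O(n^{-10})$. It also requires some $|X_i|>|t|/2$, since otherwise each term is at least $1/2$ and the sum exceeds $T$ for small $\eta$. So its probability is at most $Cne^{-|t|/4}$ as well. The geometric mean of these bounds gives a contribution $Cn^{-2}(1+|t|)^3e^{-|t|/8}$, whose integral is $O(n^{-2})$.

**Some observation within $r_*$.** At the cost of a factor $n$, let observation 1 be the nearest, and eliminate $y_1$ in $\langle\cdot\rangle_t$. We have $q_t(y_1)\le2f(|t|/2)/b_1^2$. Since $b_1\ge b_j\vee b_*$ for all $j$,
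$$\frac A{b_1}\le C\Big(\frac1{f_*}+\sum_{j\ge2}\omega_j\Big),\qquad \omega_j=\frac{\widetilde\kappa_j}{b_j\vee b_*}\le\frac1{f_*},\qquad \mathbb E\omega_j\le\frac{CL}{b_*}.$$
By (10), $D>0$ also requires $\sum_{j\ge2}\min(1,b_j/b_*)\ge1/2$. By (6), this has probability at most $Cnf_*/b_*$. These bounds involve only the independent variables $x_2,\dots,x_n$. The contribution to $\langle D\rangle_t$ is therefore at most
$$Cnf(|t|/2)\Big[\frac{n^2L^2}{b_*^2}+\frac{nL}{b_*f_*}\Big],\qquad\text{where}\quad \frac n{b_*}=\frac{\beta_*}{\eta^2UJ}. \tag{12}$$

Over $|t|>r_0$ this integrates to $O(1/\log n)$. For $|t|\le r_0$, (2) bounds it by
$$\frac C{\tau^2}\Big[\frac1U+\frac{\beta_*f}{Lf_*}\Big].$$
The first term integrates to $O(M^{-\nu_0})$. For the second, $e\le f\le f_*$ and $\beta(r)\ge2a$ give
$$\frac{\sqrt{f/f_*}}{L}\le\frac C{\log f_*}\le\frac C\Lambda,\qquad \sqrt{f/f_*}\le(r_*/\tau)^a\le C(\delta/\tau)^{a\nu_0}.$$
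Its integral is thus at most
$$\frac C\Lambda\int_\delta^{r_0}\Big(a+\frac1{\log n}\Big)\Big(\frac\delta\tau\Big)^{a\nu_0}\frac{d\tau}\tau\le\frac C\Lambda .$$

By (7), this proves the first assertion of Theorem 2.1. The others follow from (11), because $L_n\le2J_n$, and $L_n/J_n\to0$ when $\lambda_n\to\infty$.

# 3 The number of maxima in the critical window

Near a finite maximum, distant observations contribute a linear restoring force and nearby ones contribute Poisson poles. This happens on a scale much smaller than the estimation error. We show that all finite maxima lie in one such neighbourhood, and then count them there.

## 3.1 Limit field and results

For $0\le\lambda<\infty$, let $\Pi$ be a Poisson process on $\mathbb C$ of intensity $\lambda/\pi$. Summing over expanding centred discs, define
$$F(z)=z+\sum_{\zeta\in\Pi}\Big(\frac1{\bar z-\bar\zeta}+\frac1{\bar\zeta}\Big),\qquad \gamma=\sum_{\zeta\in\Pi}\bar\zeta^{-2},\qquad W=(1-|\gamma|^2)_+ .$$
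The series for $\gamma$ converges by martingale convergence. The series for $F$ then converges locally, since its terms are $-\bar z/\bar\zeta^2+O(|z|^2|\zeta|^{-3})$. The real derivative $\nabla F$ is symmetric with eigenvalues $1\pm|\partial_{\bar z}F|$, and $\partial_{\bar z}F(0)=-\gamma$. Let $\mathcal K$ count the zeros of $F$ at which $\nabla F\succ0$.

**Theorem 3.1.** *In the model of Section 2.1, suppose that $\lambda_n\to\lambda<\infty$.*

1. *$N_n$ converges in law to a finite random variable $N_\lambda$ with*
$$\Pr(N_\lambda=k)=\frac{\mathbb E[W;\,\mathcal K=k]}{k(1+\lambda)^2}\quad(k\ge1),$$
*and*
$$\mathbb EN_n\to\mathbb EN_\lambda=\Big(\frac{\sqrt{1+\lambda^2}-\lambda}{1+\lambda}\Big)^2 .$$
*For $\lambda=0$ the limit equals one. For $\lambda>0$, both $\{N_\lambda=0\}$ and $\{N_\lambda\ge2\}$ have positive probability.*

2. *The diameter of $\mathcal M$ is $O_{\Pr}\big(\delta\sqrt{1-\nu_n+1/\log n}\big)$. Given $N_n\ge1$, any measurable choice $\widehat\theta\in\mathcal M$ satisfies*
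$$\sqrt{\tfrac12(1+\lambda)n\log\log n}\;(\widehat\theta-\theta)\Longrightarrow N(0,I_2),$$
*and this error is asymptotically independent of $N_n$.*

3. *Uniformly over $t\in\mathcal M$, in probability, $\operatorname{tr}H(t)/(n\Lambda)\to1$. If $\lambda=0$, then $2H(t)/(n\Lambda)\to I_2$ in the same sense.*

**Corollary 3.2.** *For $\nu_0\le\nu_n\le1$, the probability that a finite local maximum exists tends to one if and only if*
$$(1-\nu_n)\log n-\log\log\log n\to-\infty .$$
*In that case the maximum is unique with probability tending to one. The probability tends to zero if and only if the same quantity tends to $+\infty$.*

The normal law in part 2 is the efficient limit in [1, Theorem 6.1], whose scatter is $2I_2$ in our normalization. Part 3 says that the observed information at a maximum has only the fraction $1/(1+\lambda)$ of the trace of the information in that experiment.

The field $F$ is, up to centring, a gravitational microlensing map with the overfocusing sign. The Cauchy law of its shear $\gamma$ goes back to Nityananda and Ostriker [8]. The calculation of a mean image count from the shear law is due to Wambsganss, Witt and Schneider [9] and Granot, Schechter and Wambsganss [10]. Petters, Rider and Teguia [11] give a rigorous Kac–Rice treatment for uniformly distributed masses. The evaluation of $\mathbb EW$ below is that calculation. The new steps are the reduction of the likelihood to this field, the global localization, and the convergence of the whole law of the count.

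## 3.2 Mean score and curvature

Constants may now depend on $\lambda$ and on a fixed $M$. Define
$$\rho=\Big(\frac{2\beta_n}{n\Lambda}\Big)^{1/2},\qquad \mathcal A_M=\{\delta/M\le|t|\le M\delta\}.$$
By (1) and (4),
$$\beta_n\le2a+\frac C{\log n}\to0,\quad \rho^2\asymp\beta_n\delta^2,\quad \beta_nf_n=O(\Lambda),\quad nf_n\rho^2\to\frac\lambda\pi. \tag{13}$$
Since $\beta_n\log(\delta/\rho)\to0$, we have $f(r)\sim f_n$ uniformly on $[\rho/M,M\delta]$. By (1), also $\beta(r)\sim\beta_n$ there. For $s$ in this range, (2) and (5) give
$$\begin{aligned}\mathbb E[\alpha(|X-t|)^p;\,|X-t|\le s]&\le Cf_n\beta_n^ps^{2-p},&&p=1,\ 3/2,\\ \mathbb E\,\psi_k(|X-t|\vee s)^p&\le Cf_n\beta_n^ps^{2-kp},&&(k,p)=(2,3/2),\ (2,2),\ (3,1).\end{aligned}\tag{14}$$

Let $t\in\mathcal A_M$. On $|x|\ge2|t|$, the ratio $f(|x+t|)/f(|x|)$ tends uniformly to one, because its logarithm is bounded by $|t|\alpha(|t|)=\beta(|t|)$. By (6), the region $|x|\le2|t|$ contributes $O(1)$ to the mean of $\kappa$. So (3) gives $\mathbb E\kappa(|X-t|)\sim\Lambda/2$. More precisely, for each fixed $R'$,
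$$\mathbb E[\nabla g(X-t);\,|X-t|>R'\rho]=\tfrac12\Lambda\{I_2+o(1)\}. \tag{15}$$

To see this, note that the traceless part of $\nabla g$ has norm at most $b$ and angular mean zero. Its expectation is therefore bounded by
$$\int b(|x|)\,\big|f(|x+t|)-f(|x|\vee|t|)\big|\,dx .$$
We bound the integral in three regions.

- On $|x|\le|t|/2$, the density difference is at most $C|x|\beta_nf_n/|t|$.
- On $|t|/2<|x|<2|t|$, we have $b\le C\beta_n/|t|^2$. The difference integrates to $O(|t|^2\beta_nf_n)$, since $f(r)\le f(3|t|)(3|t|/r)^{\beta(3|t|)}$ for $r\le3|t|$.
- On $|x|\ge2|t|$, the difference is at most $|t|\,|f'(|x|/2)|$, and $r^{-1/10}\beta$ decreases up to $r_0$.

The total is $O(\beta_n^2f_n+|t|)=o(\Lambda)$, which proves (15).

Write $m(t)=\mathbb Eg(X-t)=-m_0(|t|)\,t/|t|$. The distributional divergence of $g$ is $2\kappa$ plus an atom of mass $4\pi a$ at zero. The divergence theorem gives
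$$rm_0(r)=\int_0^r\Delta(s)s\,ds,\qquad \Delta(|t|)=4\pi af(|t|)+2\mathbb E\kappa(|X-t|).$$
On every $\mathcal A_M$ we have $\Delta\sim2J_n$ uniformly. For $s\le\delta$, also $\Delta(s)\le CJ(s)\le CJ_n\delta/s$. Hence $m_0(r)\sim J_nr$ and $m_0'(r)\sim J_n$ uniformly on $[\delta/M,M\delta]$. Any $t,t'\in\mathcal A_M$ are joined within $\mathcal A_M$ by a path of length at most $3|t-t'|$. It follows that
$$n\delta\,m(\delta u)\to-u\quad(u\neq0),\qquad |m(t)-m(t')|\ge\tfrac12J_n|t-t'|\quad(t,t'\in\mathcal A_M). \tag{16}$$

For fixed $u\ne0$ we also have
$$\delta\,G(\delta u)\Longrightarrow N(-u,I_2). \tag{17}$$
Indeed, by (13) and (14), the terms with $r_i\le\rho$ have total absolute mean $O(\sqrt{\beta_n})$ after multiplication by $\delta$. Each other term is bounded by $\delta\alpha(\rho)\to0$. The region $|x|\ge2|t|$ contributes $J_n\{I_2+o(1)\}$ to the second moment matrix, by (3). The region $\rho<|x|<2|t|$ contributes $O(f_n\beta_n^2\log(\delta/\rho))=o(\Lambda)$, by (5). The squared mean is negligible, so Lindeberg's theorem and (16) give (17).

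Finally we control large curvature. Uniformly on $\mathcal A_M$, for fixed $B\ge1$,
$$\delta^2\langle D\,\mathbf 1\{A>Bn\Lambda\}\rangle_t\le C(1/B+1/\Lambda). \tag{18}$$
Bound $D$ by the sum of the $h(x_i,x_j)$ and use symmetry. By (6), $\mathbb E[h;\,r_1\wedge r_2\le\delta]\le C\Lambda$, which gives the second term through (9). If $r_1,r_2>\delta$, then $\kappa_1+\kappa_2\le C\widetilde\kappa(\delta)=o(n\Lambda)$. One of two blocks of the other observations must then have $\sum\kappa_i>Bn\Lambda/3$. This has probability at most $C/B$ by Markov's inequality, and (9) gives the first term.

## 3.3 The field around a maximum

Fix $u\ne0$, put $t=\delta u$, and consider the finite measure $Q_n=\delta^{-2}\langle\cdot\rangle_t$. Define
$$F_n(z)=-\frac2{n\Lambda\rho}\{G(t+\rho z)-G(t)\},\qquad\text{so that}\qquad \nabla F_n(z)=\frac{2H(t+\rho z)}{n\Lambda}.$$
Under $Q_n$ we have $G(t)=0$, so zeros of $F_n$ correspond to critical points of the likelihood.

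Take $\chi(x)=e^{-\psi(x/\rho)}$, with $\psi\ge0$ continuous and compactly supported. Fourier inversion gives
$$Q_n\Big(\prod_i\chi(x_i)\Big)=\frac1{(2\pi)^2}\int\varphi(\delta\xi)^n\,d\xi .$$
Since $\delta g(\rho\zeta)\to0$ for $\zeta\ne0$, (13) and (17) imply
$$\varphi(\delta\xi)^n\to\exp\Big\{-i\xi\cdot u-\frac{|\xi|^2}2-\frac\lambda\pi\int(1-e^{-\psi})\Big\}.$$
The bound (8) dominates the integrand on $|\xi|\le r_0/\delta$, and the remaining integral is $O(\delta^{-2}e^{-cn})$. Thus the mass of $Q_n$ tends to $(2\pi)^{-1}e^{-|u|^2/2}$. Under the normalized measure, the point process $\{x_i/\rho\}$ converges to $\Pi$.

An observation at $x_i=\rho\zeta$ contributes
$$\frac{\beta(\rho|z-\zeta|)}{\beta_n}\,\frac1{\bar z-\bar\zeta}+\frac{\beta(\rho|\zeta|)}{\beta_n}\,\frac1{\bar\zeta}$$
to $F_n$. Because $r\beta'/\beta\le\varepsilon$, this converges to the corresponding term of $F$, in $C^1$ away from the pole. Since $\alpha$ decreases, it is uniformly large near the pole.

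Now fix $R\ge1$ and $R'\ge2R$. For either half of the sample, consider
$$\frac2{n\Lambda}\sum_i\nabla g(x_i-\rho z)\,\mathbf 1\{r_i>R'\rho\}$$
under the original sampling law. At $z=0$ its mean tends to $I_2/2$, by (15). By (13) and (14), its variance there is $O(R'^{-2})$, and its expected oscillation on $|z|\le R$ is $O(R/R')$. Markov's inequality and (9) transfer these bounds to $Q_n$. Hence the observations beyond $R'\rho$ contribute $z$ to $F_n$, up to a $C^1$ error on $|z|\le R$ that vanishes in $Q_n$-measure as $n\to\infty$ and then $R'\to\infty$. The same variance and oscillation bounds hold for the tail of the series for $F$.

Consequently the points within radius $2R$, together with the rest of the field as a $C^1$ function on $|z|\le R$, converge jointly in law to their counterparts for $F$.

Almost surely, $F$ has no zero on $|z|=R$ and only nondegenerate zeros inside. This is immediate for $\lambda=0$. For $\lambda>0$, let $\zeta_1$ be the nearest point of $\Pi$ beyond radius $2R$. Given the other points, it is uniform on an annulus. For $0<|z|<2R$, the derivative of $F(z)$ in $\bar\zeta_1$ is $(\bar z-\bar\zeta_1)^{-2}-\bar\zeta_1^{-2}\ne0$. The parametric form of Sard's theorem therefore applies, both on the punctured disc and on the circle. At zero, $|\gamma|\ne1$ almost surely. In particular there are finitely many zeros in the disc.

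Let $\mathcal K_R$ be the part of the count $\mathcal K$ lying in $|z|\le R$. Let $\mathcal K_R(t)$ count the points of $\mathcal M$ within $R\rho$ of $t$. The implicit function theorem, on a Skorokhod coupling, shows that $(\nabla F_n(0),\mathcal K_R(t))$ converges in law to $(\nabla F(0),\mathcal K_R)$. The weight $4D/(n\Lambda)^2$ converges jointly to $W$, and it is uniformly integrable by (18). Also $\delta^4(n\Lambda/2)^2\to(1+\lambda)^{-2}$.

Insert these limits in (7). Use (11) for domination and Theorem 2.1 for the outer region. For bounded continuous $\Phi$ and bounded $\vartheta$, with $Z\sim N(0,I_2)$, we obtain
$$\mathbb E\sum_{t\in\mathcal M}\Phi(t/\delta)\,\vartheta(\mathcal K_R(t))\longrightarrow\frac{\mathbb E\Phi(Z)\;\mathbb E[W\vartheta(\mathcal K_R)]}{(1+\lambda)^2}. \tag{19}$$
The same argument allows a bounded continuous function of $\nabla F_n(0)$ as a further factor. Since $\operatorname{tr}\nabla F(0)=2$, and $\nabla F(0)=I_2$ when $\lambda=0$, this proves part 3 of Theorem 3.1.

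## 3.4 All maxima belong to one cluster

Put $\Xi(s,t)=G(s)-G(t)-n\{m(s)-m(t)\}$ and
$$V(t)=\sum_r\frac1{nJ_nr}\cdot\frac1{\pi r^2}\int_{|s-t|\le r}|\Xi(s,t)|\,ds .$$
The sum is over $r=2^jR\rho\le8M\delta$, $j\ge0$. Call $t\in\mathcal M$ *good* if $t\in\mathcal A_M$ and $V(t)\le1/100$. Let $B_n$ count the other maxima.

Any two good maxima are within $R\rho$ of each other. Suppose instead that $t,t'$ are good and $d=|t-t'|>R\rho$. Choose one of the radii $r\in[2d,4d)$. Since $G(t)=G(t')=0$,
$$n\{m(t)-m(t')\}=\Xi(s,t)-\Xi(s,t')\qquad\text{for all }s\notin\{X_1,\dots,X_n\}.$$
Average over $|s-t|\le r/2$, a disc contained in both discs of radius $r$. This gives
$$|m(t)-m(t')|\le\tfrac8{100}J_nr<\tfrac12J_nd,$$
contradicting (16).

To bound $B_n$, let $|s-t|\le r$. Bound $|g(X-s)-g(X-t)|$ by the sum of the two moduli when $|X-t|\le2r$, and by $Cr\psi_2(|X-t|)$ otherwise. Then (14) gives
$$\mathbb E|g(X-s)-g(X-t)|^{3/2}\le Cf_n\beta_n^{3/2}r^{1/2}.$$
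The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centred real variables and $1\le p\le2$. Apply it coordinatewise with $p=3/2$. For either half of the sample, the corresponding part of $\Xi(s,t)$ has absolute mean at most
$$C\beta_n(nf_n)^{2/3}r^{1/3}\le CnJ_nr(\rho/r)^{2/3}.$$
Thus $V$ is at most the sum of two statistics, one from each half, with means $O(R^{-2/3})$. By (9) and (18), for any fixed $B\ge1$,
$$\delta^2\langle D\,\mathbf 1\{V>1/100\}\rangle_t\le C(1/B+1/\Lambda+B^2R^{-2/3})\qquad(t\in\mathcal A_M).$$
The expected number of maxima outside $\mathcal A_M$ is small for large $M$, by Theorem 2.1 and (11). Hence, for every $\eta>0$, there is an $M$ such that
$$\limsup_{R\to\infty}\ \limsup_{n\to\infty}\ \mathbb EB_n\le\eta. \tag{20}$$
The diameter of $\mathcal M$ is therefore $O_{\Pr}(\rho)$. By (13), this is the bound in part 2.

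## 3.5 The limit law and its mean

Fix $k\ge1$. If $B_n=0$, then $\mathcal K_R(t)=N_n$ at every maximum. In any case, at most $k$ good maxima have $\mathcal K_R(t)=k$. Therefore
$$\Big|\sum_{t\in\mathcal M}\Phi(t/\delta)\big(\mathbf 1\{\mathcal K_R(t)=k\}-\mathbf 1\{N_n=k\}\big)\Big|\le(2k+1)\|\Phi\|_\infty B_n .$$
Apply (19) and (20), letting $n\to\infty$, then $R\to\infty$, then $\eta\to0$. This gives
$$\mathbb E\Big[\sum_{t\in\mathcal M}\Phi(t/\delta);\,N_n=k\Big]\to\frac{\mathbb E\Phi(Z)\;\mathbb E[W;\,\mathcal K=k]}{(1+\lambda)^2}. \tag{21}$$
With $\Phi=1$ and the tightness supplied by Theorem 2.1, we obtain the law of $N_\lambda$. Since the diameter of $\mathcal M$ is $o_{\Pr}(\delta)$, (21) with uniformly continuous $\Phi$ proves the rest of part 2.

The counts are uniformly integrable. If $N_n>2k$ and more than half the maxima are good, then each good one has $\mathcal K_R(t)>k$. Thus
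$$N_n\mathbf 1\{N_n>2k\}\le2B_n+2\sum_{t\in\mathcal M}\mathbf 1\{\mathcal K_R(t)>k\}.$$
Choose $M,R$ by (20), and then choose $k$ by (19), using $\mathcal K_R<\infty$. Consequently $\mathbb EN_\lambda=\lim\mathbb EN_n=\mathbb EW/(1+\lambda)^2$. Comparing this with the law of $N_\lambda$ shows that $\mathcal K<\infty$ almost surely on $\{W>0\}$.

For $\lambda=0$ we have $F(z)=z$ and $W=\mathcal K=1$. For $\lambda>0$, let $\mathsf J_0$ be the Bessel function of order zero. The Poisson formula gives
$$\mathbb Ee^{i\xi\cdot\gamma}=\exp\Big\{-\lambda|\xi|\int_0^\infty\frac{1-\mathsf J_0(s)}{s^2}\,ds\Big\}=e^{-\lambda|\xi|}.$$
So $\gamma$ is isotropic Cauchy, with $\Pr(|\gamma|\le s)=1-\lambda/\sqrt{\lambda^2+s^2}$, and
$$\mathbb EW=\int_0^12s\Big(1-\frac\lambda{\sqrt{\lambda^2+s^2}}\Big)ds=\big(\sqrt{1+\lambda^2}-\lambda\big)^2 .$$
Thus $0<\mathbb EN_\lambda<1$, which gives $0<\Pr(N_\lambda=0)<1$.

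To obtain two maxima, place poles at $se^{i\pi/4}$ and $se^{3i\pi/4}$, with $s$ small. Their shears cancel at zero. The resulting field has derivative $I_2$ at its zero $z=0$. It has a second zero near $-\sqrt2\,i/s$, with derivative $I_2+O(s^2)$. Both persist under small moves of the poles and a small $C^1$ perturbation. For large $R'$, with positive probability, $\Pi$ has just two such points within radius $R'$ and the independent tail of the series is small near both zeros. Hence $\mathbb E[W;\,\mathcal K\ge2]>0$, and so $\Pr(N_\lambda\ge2)>0$. This completes the proof of Theorem 3.1.

For Corollary 3.2, observe that $\log\lambda_n=(1-\nu_n)\log n-\log\log\log n$, and pass to subsequences on which $\lambda_n$ converges in $[0,\infty]$. By Theorems 2.1 and 3.1, the existence probability has limit one at $\lambda=0$, limit zero at $\lambda=\infty$, and a limit strictly between them otherwise. Uniqueness at $\lambda=0$ is part 1 of Theorem 3.1.
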